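\documentclass[twocolumn]{autart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algpseudocode}
\allowdisplaybreaks
\newcommand{\RN}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\begin{frontmatter}

\title{Smoothed analysis of exact reachability for contracting hybrid systems with small inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact reachable sets of discrete-time linear hybrid systems can have exponentially many convex pieces, and safety over an unbounded horizon is undecidable, even when all modes contract a common norm. This article shows that both obstacles disappear when the guard thresholds are perturbed once, independently at random. Fix the contraction rate and either the state dimension or the number of guards tested per step, and let the inputs be absent or inverse-polynomially small. With probability $1-\delta$, the number of feasible mode sequences is then bounded, at all horizons, by a polynomial in the numbers of discrete states and guards, the inverse size of the perturbation, and $1/\delta$. Every reachable set is a hybrid zonotope with logarithmically many binary factors, and reachability of a discrete state over an unbounded horizon is decided exactly in polynomial time. Upper and lower bounds show how the degree of the polynomial grows with the half-life $\tau$ of the contraction: it is $\tau^{\Theta(n)}$ in fixed dimension $n\geq2$, and $2^{\Theta(\tau)}$ in unrestricted dimension with a fixed number of guards per step.
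\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec-intro}

Reachability analysis of a linear hybrid system propagates convex sets and splits them whenever they meet a guard. The resulting growth in the number of sets is a central obstacle to exact analysis \cite{AFG}. Bird, Pangborn, Jain, and Koeln \cite{Bird} store all of these sets in one hybrid zonotope whose size is linear in the horizon. The convex sets become the nonempty leaves of a binary tree, which must still be searched when the set is queried or reduced. In their examples this tree is far smaller than its worst case: redundancy removal lowers the number of binary factors from 15 to 1 for a piecewise affine system, and from 1200 to 58 for a building with thermostats. This raises the question of when the tree is small, and whether it must grow with the horizon at all.

In both examples every mode is a contraction. That alone is no explanation, because piecewise affine contractions can have exponentially many mode sequences \cite{KR} and can simulate counter machines. Such constructions, however, place a guard in an exact position, whereas physical thresholds have tolerances.

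Earlier work supports the view that these constructions are exceptional. Safety is decidable for systems that are robust to noise \cite{Franzle,AB}, although this leaves open how robust a given system is likely to be. Typical piecewise contractions are asymptotically periodic on the interval \cite{NPR}, in planar families \cite{BD}, and, under further hypotheses, in higher dimensions \cite{JL,GP}. The closest quantitative result is due to Chazelle \cite{Chazelle}. After a random shift of the guards, the partition generated by an irreducible Markov influence system stabilizes in a time logarithmic in the inverse failure probability. The constants in that bound depend on the system, including the bit length of its matrices. These results therefore do not bound the tree by a polynomial in the size of the model. Polynomial counts are known for ReLU networks with a separate random bias in each neuron \cite{HR}. A hybrid system instead reuses the same thresholds forever, so its state can acquire information about them.

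This paper gives a smoothed analysis \cite{ST,BV} of exact reachability. An adversary chooses a system with $n$ continuous states, a set $\cQ$ of discrete states, and $m$ guards. All modes contract a common norm by the factor $2^{-1/\tau}$. The thresholds are then drawn independently, with densities at most $\phi$ in normalized units. The main contribution is that, with probability $1-\delta$ and for sufficiently small inputs, the tree stops branching and has at most $N^D$ leaves, where
\begin{equation}\label{eqn-N}
N=64\,m|\cQ|\phi\tau/\delta\:.
\end{equation}
The degree $D$ does not depend on the coefficients of the system, and the admissible input size is also an inverse power of $N$. Three cases are treated.
\begin{enumerate}
\item If at most $d$ guards are tested per step, then $D=2^{O(d\tau)}$ in every dimension. For $d=1$, degree $2^{\Omega(\tau)}$ is necessary.
\item In fixed dimension $n$, $D=O(\tau^{2n+1})$ for any number of guards. For $n\geq2$, degree $\Omega(\tau^{n-1})$ is necessary.
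\item If all modes share one state matrix and the guard normals are fixed, as in relay control of a linear plant, then $D=O(n^3)$, at the cost of a prefactor depending on $n$ and $\tau$.
\end{enumerate}
For fixed $\tau$ and fixed $d$ or $n$, a verification problem that is undecidable in the worst case thus has smoothed polynomial complexity. Without inputs, the reachable sets at all times are linear images of a single hybrid zonotope of polynomial size. The constants are large, and the results classify complexity rather than predict running times.

Section \ref{sec-prelim} defines the systems and the perturbation model. The bound on the tree is proven in Section \ref{sec-trees} and applied to reachable sets and safety in Section \ref{sec-reach}. Section \ref{sec-examples} gives examples and the lower bounds, and Section \ref{sec-conclusions} concludes.

\section{Notation and preliminaries}\label{sec-prelim}

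Logarithms are to base two. The cardinality of a finite set $\cT$ is $|\cT|$, and $\theta_{-j}$ is the vector $\theta$ without its $j^{th}$ entry. Matrix norms are induced norms. By the usual volume argument, for $0<\epsilon\leq1$ the unit ball of any norm on $\RN^n$ contains an $\epsilon$-net of at most $(3/\epsilon)^n$ points. All events below are Borel sets, and their probabilities are bounded by conditioning on $\theta_{-j}$.

\subsection{Hybrid zonotopes}

\begin{defn}
\emph{\cite{Bird}} A hybrid zonotope is the set of points $G^c\xi^c+G^b\xi^b+c$ with $\xi^c\in[-1,1]^{n_g}$, $\xi^b\in\{-1,1\}^{n_b}$, and $A^c\xi^c+A^b\xi^b=b$. The entries of $\xi^c$ and $\xi^b$ are its continuous and binary factors.
\end{defn}

A hybrid zonotope is a union of at most $2^{n_b}$ convex sets. A linear map leaves its factors and constraints unchanged, and a halfspace intersection adds one continuous factor and one constraint \cite{Bird}.

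\subsection{Contracting hybrid systems}

Let $\cQ$ be a finite set of locations. Location $q$ tests the guards $j\in\cJ(q)\subseteq\{1,\dots,m\}$ by comparing the affine function $g_{q,j}(x)=h_{q,j}^Tx+c_{q,j}$ with the threshold $\theta_j$. An \emph{edge} is a pair $e=(q,\sigma)$ with $\sigma\in\{-1,1\}^{\cJ(q)}$. The dynamics are
\begin{subequations}\label{eqn-system}
\begin{align}
&x_+=A_ex+b_e+B_eu\:,\quad q_+=\nu(e)\:,\\
&\text{s.t.}\:\:\sigma_j\,(g_{q,j}(x)-\theta_j)\geq0\quad\forall\,j\in\cJ(q)\:,
\end{align}
\end{subequations}
where $x\in\RN^n$ and $u$ ranges over a nonempty polytope $\mathcal{U}$. Either sign is allowed on a guard. The initial location is given, and the initial state lies in a nonempty polytope $\cR_0$. Polytopes are described by inequalities.

Let $\cR_k$ be the set of continuous states reachable at time $k$, and let $\cT_k$ be the set of edge sequences of trajectories of length $k$. On a bounded domain, \eqref{eqn-system} can be written as a mixed logical dynamical system \cite{BM}. When its binary variables encode the edges, $\cT_k$ is the set of nonempty leaves of the tree in \cite{Bird}.

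\begin{assum}\label{ass-contract}
There are a norm with unit ball $\cX\supseteq\cR_0$, an integer $\tau\geq1$, and $\omega\geq0$ such that
\begin{align*}
&\|A_e\|\leq\lambda:=2^{-1/\tau}\:,&&A_e\cX+b_e\subseteq\cX\:,\\
&|h_{q,j}^Tx|\leq\|x\|\:,&&\|B_eu\|\leq\omega\:,
\end{align*}
for all edges, guards, $x\in\RN^n$, and $u\in\mathcal{U}$.
\end{assum}

\begin{assum}\label{ass-random}
The thresholds $\theta_1,\dots,\theta_m$ are independent and have densities on $[-1,1]$ bounded by $\phi\geq1$.
\end{assum}

Given the bound on $\|A_e\|$, the rest of Assumption \ref{ass-contract} is obtained by rescaling the state and the guards, which also rescales $\phi$. Assumption \ref{ass-random} is the perturbation model of \cite{BV}. It includes thresholds drawn uniformly from arbitrary subintervals of length $1/\phi$. Convexity of $2^{-z}$ gives $1-\lambda\geq1/(2\tau)$.

Throughout, some location tests a guard, $\delta\in(0,1)$, and
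\begin{equation}\label{eqn-dl}
d=\min\{n,\max_q|\cJ(q)|\}\:,\quad
\ell=\left\lceil\log\frac{32m|\cQ|\phi\tau}{\delta}\right\rceil.
\end{equation}
Thus $d\geq1$, $\ell\geq6$, and $2^\ell\leq N$.

\subsection{Runs and contacts}

A \emph{word} $w$ of length $k$ is a sequence of edges $e_t=(q_t,\sigma_t)$, $0\leq t<k$, with $q_{t+1}=\nu(e_t)$ and arbitrary $q_0$. For $x\in\cX$, set $x_0=x$ and $x_{t+1}=A_{e_t}x_t+b_{e_t}$. For $t\leq k$ and $j\in\cJ(q_t)$, let $y_{t,j}(w,x)=g_{q_t,j}(x_t)$. This value does not depend on $\sigma_t$ or on later edges, and
\begin{equation}\label{eqn-decay}
\begin{aligned}
y_{t,j}(w,x)&=y_{t,j}(w,0)+\psi_{t,j}^Tx\:,\\
|\psi_{t,j}^Tv|&\leq2^{-t/\tau}\|v\|\quad\forall\,v\in\RN^n\:,
\end{aligned}
\end{equation}
for a vector $\psi_{t,j}$ determined by $w$.

\begin{defn}
The pair $(w,x)$ is an $\epsilon$-run for $\theta$ if $\sigma_{t,j}(y_{t,j}(w,x)-\theta_j)\geq-\epsilon$ for all $t<k$ and $j\in\cJ(q_t)$. An $\epsilon$-run has a contact with guard $j$ at time $t\leq k$ if $|y_{t,j}(w,x)-\theta_j|\leq\epsilon$. The set of words of length $k$ that have an $\epsilon$-run is $\cL_k(\theta,\epsilon)$.
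\end{defn}

Three facts follow directly from the definitions.
\begin{enumerate}
\item[(F1)] Every segment of an $\epsilon$-run is an $\epsilon$-run, and every $\epsilon$-run can be extended. Hence $|\cL_k|\leq|\cL_{k+l}|\leq|\cL_k||\cL_l|$ for fixed $\theta$ and $\epsilon$.
\item[(F2)] If $(w,x)$ is an $\epsilon$-run for $\theta$ and $x'\in\cX$, then $(w,x')$ is an $(\epsilon+\|x-x'\|+\|\theta-\theta'\|_\infty)$-run for $\theta'$.
\item[(F3)] A trajectory of \eqref{eqn-system} with word $w$ and initial state $x$ stays within $\omega/(1-\lambda)\leq2\tau\omega$ of the states $x_t$. Hence $(w,x)$ is a $2\tau\omega$-run.
\end{enumerate}

\section{Binary trees under perturbed guards}\label{sec-trees}

This section bounds the depth at which branching stops and the number of leaves. Both are controlled by the following property.

\begin{defn}\label{def-regular}
Let $S$ be a positive integer, $K=\tau S$, and $\gamma=2^{-S}$. The vector $\theta$ is $S$-regular if $|\cL_K(\theta,\gamma)|\leq2^{S/2}$ and no $\gamma$-run of length $K$ has a contact at time $K$.
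\end{defn}

\begin{lem}\label{lem-frozen}
If $\theta$ is $S$-regular, then no $\gamma$-run has a contact at a time $k\geq K$. For such $k$, each word of $\cL_k(\theta,\gamma)$ has exactly one extension in $\cL_{k+1}(\theta,\gamma)$. Moreover, $|\cL_k(\theta,\gamma)|\leq2^{S/2}$ for all $k$.
\end{lem}
\begin{pf}
For the first claim, apply Definition \ref{def-regular} to the $K$ steps preceding time $k$. The set of $x$ for which $(w,x)$ is a $\gamma$-run is convex. On this set the affine function $y_{k,j}(w,x)-\theta_j$ has modulus greater than $\gamma$, so its sign is constant, and every extension must use that sign. The count follows from (F1).\hfill\qed
\end{pf}

\begin{thm}\label{thm-main}
Under Assumptions \ref{ass-contract} and \ref{ass-random}, there is an integer $S$, independent of $\theta$, such that $\theta$ is $S$-regular with probability at least $1-\delta$ and
\begin{align}
S&\leq(d+1)^2\,16^{4d\tau+3}\,\ell\:,\label{eqn-S1}\\
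S&\leq(4n+4)^{2n+6}\,\tau^{2n+1}\,\ell\:.\label{eqn-S2}
\end{align}
If $A_e=A$ and $h_{q,j}=h_j$ for all $e$, $q$, and $j$, then also
\begin{equation}\label{eqn-S3}
S\leq768(n+1)^3\left(\ell+(16n^2\tau)^{2^n}\right).
\end{equation}
\end{thm}

By (F3) and Lemma \ref{lem-frozen}, regularity gives $|\cT_k|\leq2^{S/2}$ for all $k$ whenever $2\tau\omega\leq2^{-S}$. Since $2^\ell\leq N$, these are the upper bounds announced in Section \ref{sec-intro}. The proof occupies the rest of this section. It first reduces the theorem to showing that words multiply more slowly than states contract, and then establishes this in three ways.

\subsection{Decoupling words from thresholds}

Let $\epsilon_0=2^{-(d+1)\ell}$. Let $\cG_0$ be the set of $\theta\in[-1,1]^m$ such that, for every $q$ and $x\in\cX$, at most $d$ guards $j\in\cJ(q)$ satisfy $|g_{q,j}(x)-\theta_j|\leq2\epsilon_0$.

\begin{lem}\label{lem-general}
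$\Pr(\theta\notin\cG_0)\leq\delta/8$, and for all $\theta\in\cG_0$ and all $k$,
\[
|\cL_k(\theta,\epsilon_0)|\leq2^{(d+1)^2\ell+dk}\:.
\]
\end{lem}
\begin{pf}
If every $|\cJ(q)|\leq d$, then $\cG_0=[-1,1]^m$ and there are at most $|\cQ|2^{dk}$ words. Otherwise $d=n$. Any $n+1$ normals at a location satisfy a relation $\sum_j\alpha_jh_{q,j}=0$ with $\max_j|\alpha_j|=1$. If these guards violate the condition defining $\cG_0$, then $|\sum_j\alpha_j(c_{q,j}-\theta_j)|\leq2(n+1)\epsilon_0$, which has probability at most $4(n+1)\phi\epsilon_0$. A union bound gives $4|\cQ|m^{n+1}\phi\epsilon_0\leq\delta/8$.

By (F2), every word of $\cL_k(\theta,\epsilon_0)$ has a $2\epsilon_0$-run from a point of a fixed $\epsilon_0$-net. Given that point and the first location, at most $n$ signs are free at each step. The count is therefore at most $|\cQ|(3/\epsilon_0)^n2^{nk}\leq2^{(n+1)^2\ell+nk}$.\hfill\qed
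\end{pf}

A union bound cannot be taken over $\cL_k(\theta,\epsilon)$ directly, because this set depends on $\theta$. The next lemma replaces it by a set that does not depend on one chosen threshold.

\begin{lem}\label{lem-line}
Let $\cG\subseteq[-1,1]^m$, let $1/\epsilon$ be a positive integer, and suppose $|\cL_k(\theta,2\epsilon)|\leq M$ on $\cG$. Fix $j$ and $\theta_{-j}$. The union $\Lambda$ of the sets $\cL_k(\theta,\epsilon)$ over all $\theta_j$ with $\theta\in\cG$ has at most $2M/\epsilon$ elements.
\end{lem}
\begin{pf}
Divide $[-1,1]$ into $2/\epsilon$ intervals of length $\epsilon$. In each, choose a value $\theta_j'$ with $\theta'\in\cG$ if one exists. By (F2), $\cL_k(\theta,\epsilon)\subseteq\cL_k(\theta',2\epsilon)$ throughout that interval.\hfill\qed
\end{pf}

For $\cG=\cG_0$ and any tolerance at most $\epsilon_0/2$, this gives
\begin{equation}\label{eqn-line0}
|\Lambda|\leq2^{2s_0+nk}\:,\quad s_0:=(n+1)^2\ell\:.
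\end{equation}
Say that $\cG$ has \emph{rate $r$ at scale $s$}, for a positive integer $s$, if
\[
|\cL_{\tau s}(\theta,2^{1-s})|\leq2^{rs}\quad\forall\,\theta\in\cG\:.
\]
For such a set, (F1) and Lemma \ref{lem-line} show that, for words of length $16\tau s$ and any tolerance at most $2^{-s}$,
\begin{equation}\label{eqn-line}
|\Lambda|\leq2^{1+s+16rs}\:.
\end{equation}
The following step, which weighs the number of words against the contraction, has counterparts in \cite{BD,GP,Chazelle}.

\begin{lem}\label{lem-close}
If $\cG$ has rate $1/2$ at a scale $s\geq\ell$, then the probability that $\theta$ lies in $\cG$ and is not $16s$-regular is at most $\delta/8$.
\end{lem}
\begin{pf}
Let $S=16s$. On $\cG$, (F1) gives $|\cL_K(\theta,\gamma)|\leq2^{8s}=2^{S/2}$. By \eqref{eqn-decay}, a contact with guard $j$ at time $K$ implies $|y_{K,j}(w,0)-\theta_j|\leq2\gamma$ for some $w\in\Lambda$. Conditioning on $\theta_{-j}$, using \eqref{eqn-line}, and summing over $j$ bounds the probability by
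\[
m\,2^{1+9s}\,4\phi\,2^{-16s}=8m\phi\,2^{-7s}\leq\delta/8\:.\tag*{\qed}
\]
\end{pf}

\subsection{Few guards per step}

A word that branches late must specify a threshold to high precision. Few words can do so for a typical threshold, and this lowers the rate by a fixed amount.

\begin{lem}\label{lem-rate}
If $\cG$ has rate $r\geq3/4$ at a scale $s\geq\ell$, then some $\cG'\subseteq\cG$ has rate $r-1/4$ at scale $16s$ and satisfies $\Pr(\cG\setminus\cG')\leq8\delta2^{-s}$.
\end{lem}
\begin{pf}
Let $k=16\tau s$ and $\theta\in\cG$. Call $w\in\cL_k(\theta,2^{1-16s})$ \emph{critical} if $|y_{t,j}(w,0)-\theta_j|\leq2^{1-8s}$ for some $k/2\leq t<k$ and $j\in\cJ(q_t)$. For all such $t$ and $j$, \eqref{eqn-decay} gives
\[
\sigma_{t,j}(y_{t,j}(w,0)-\theta_j)\geq-2^{1-16s}-2^{-8s}\geq-2^{1-8s}.
\]
In a noncritical word, $\sigma_{t,j}$ is therefore the sign of $y_{t,j}(w,0)-\theta_j$. By induction on $t$, the word is determined by its first half. By (F1), the number of noncritical words is at most $2^{8rs}\leq2^{16rs-4s-1}$.

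Let $Y$ be the number of critical words, with $Y=0$ outside $\cG$. Fix $j$ and $\theta_{-j}$. A word of $\Lambda$ is critical through guard $j$ only if $\theta_j$ lies in one of at most $k$ intervals of length $2^{2-8s}$. By \eqref{eqn-line},
\[
\mathbb{E}Y\leq m\,2^{1+s+16rs}\,k\phi\,2^{2-8s}=128m\phi\tau s\,2^{16rs-7s}.
\]
Let $\cG'$ be the subset of $\cG$ where $Y\leq2^{16rs-4s-1}$. Markov's inequality gives
\[
\Pr(\cG\setminus\cG')\leq256m\phi\tau s\,2^{-3s}\leq8\delta s\,2^{\ell-3s}\leq8\delta2^{-s}.
\]
On $\cG'$ there are at most $2^{16(r-1/4)s}$ words in total.\hfill\qed
\end{pf}

\subsection{Fixed dimension}

Lemma \ref{lem-rate} must be applied about $4d\tau$ times. In fixed dimension it is cheaper to show that contacts are sparse.

\begin{lem}\label{lem-sparse}
Let $a\geq(d+1)\ell$ be an integer and $\cG\subseteq\cG_0$. Suppose that, for all $\theta\in\cG$ and all $k$, every $2^{-a}$-run of length $k$ has at most $k/(4n\tau)+a$ contact times in $[0,k)$. Then $\cG$ has rate $1/2$ at scale $16na$.
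\end{lem}
\begin{pf}
Let $s=16na$ and $k=\tau s$. By (F2), each word of $\cL_k(\theta,2^{1-s})$ has a $2^{-a}$-run from a point of a fixed $2^{-a-1}$-net, which has at most $2^{n(a+3)}$ points. The runs from one point and one location form a tree. This tree branches only at contact times, and into at most $2^n$ children because $\theta\in\cG_0$. It thus has at most $2^{s/4+na}$ leaves. The logarithm of the total count is at most
\[
\ell+n(a+3)+s/4+na\leq4na+s/4=s/2\:.\tag*{\qed}
\]
\end{pf}

The use of a rank argument at geometrically spaced times is taken from \cite[Fact~3.4]{Chazelle}, where determinants are controlled through the bit length of rational matrices. Here a probabilistic dichotomy replaces that step and makes the bound independent of the coefficients.

\begin{lem}\label{lem-rank}
Let $\rho=4(n+1)\tau$, $k_0=2s_0$, and $k_1=k_0\rho^{2n+1}$. The hypothesis of Lemma \ref{lem-sparse} holds with $a=3(n+1)k_1$ for a set $\cG$ with $\Pr(\cG_0\setminus\cG)\leq\delta/8$.
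\end{lem}
\begin{pf}
Let $\epsilon=2^{-a}$. A \emph{pattern} consists of a word $w$ of length $t\in[k_0,k_1)$, a final pair $(t,j)$ with $j\in\cJ(q_t)$, and at most $n$ earlier pairs $(t',j')$ with $t'<t$ and $j'\in\cJ(q_{t'})$. Given $\theta_{-j}$, let $\mathcal{I}$ be the set of $\theta_j\in\RN$ for which some $x\in\cX$ satisfies $|y_{t',j'}(w,x)-\theta_{j'}|\leq\epsilon$ at all pairs of the pattern, including the final one. As a projection of a compact convex set, $\mathcal{I}$ is a compact interval or empty. Call it \emph{short} if its length is at most $2^{-(3n+2)t}$.

Obtain $\cG$ by removing from $\cG_0$ each $\theta$ such that $\theta_j$ lies in the short interval of a pattern with $w\in\cL_t(\theta,\epsilon)$. For fixed $j$, $\theta_{-j}$, and $t$, there are at most $2^{(n+1)t}$ relevant words by \eqref{eqn-line0}. Each has at most $(tm+1)^n\leq2^{2nt}$ choices of earlier pairs. Hence
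\[
\Pr(\cG_0\setminus\cG)\leq m\phi\sum_{t\geq k_0}2^{-t}\leq\delta/8\:.
\]

Let $\theta\in\cG$. Suppose that an $\epsilon$-run has contacts $(t_i,j_i)$, $i=0,\dots,n$, with
\begin{equation}\label{eqn-chain}
t_0\geq k_0\:,\quad t_{i+1}\geq\rho t_i\:,\quad t_n<k_1\:.
\end{equation}
For each $i$, the first $t_i$ edges and the contacts $0,\dots,i$ form a pattern whose interval contains $\theta_{j_i}$. Its length $\eta_i$ therefore exceeds $2^{-(3n+2)t_i}$. Let $x',x''\in\cX$ witness its upper and lower endpoints, and set $v_i=(x'-x'')/\eta_i$. Then $\|v_i\|\leq2^{1+(3n+2)t_i}$.

Define square matrices $Z$ and $Z^0$ of order $n+1$ by $Z_{li}=\psi_{t_l,j_l}^Tv_i$, and by $Z^0_{li}=1$ if $l\leq i$ and $j_l=j_i$, with $Z^0_{li}=0$ otherwise. For $l\leq i$, subtracting the inequalities satisfied by $x'$ and $x''$ gives
\[
|Z_{li}-Z^0_{li}|\leq2\epsilon/\eta_i\leq2^{1-k_0}\:.
\]
For $l>i$, \eqref{eqn-decay} and \eqref{eqn-chain} give
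\[
|Z_{li}|\leq2^{-(4n+4)t_i}\,2^{1+(3n+2)t_i}\leq2^{1-k_0}\:.
\]
Thus $\|Z-Z^0\|_\infty\leq(n+1)2^{1-k_0}<1/2$. After the indices are grouped by guard, $Z^0$ is block diagonal, and each block is an upper triangular matrix of ones. The inverse of such a block is bidiagonal with entries $\pm1$, so $\|(Z^0)^{-1}\|_\infty\leq2$. It follows that $Z$ is invertible. But $Z$ factors through $\RN^n$, a contradiction.

Consequently, every $\epsilon$-run of length at least $k_1$ has no contact in one of the intervals $[k_0\rho^{2i},k_0\rho^{2i+1})$, $i=0,\dots,n$. At most a fraction $1/\rho$ of its first $k_0\rho^{2i+1}$ steps are then contact times. Remove these steps and repeat, using (F1), until fewer than $k_1$ remain. A run of length $k$ has at most $k/\rho+k_1\leq k/(4n\tau)+a$ contact times in $[0,k)$.\hfill\qed
\end{pf}

\subsection{A common state matrix}

\begin{lem}\label{lem-common}
Suppose $A_e=A$ and $h_{q,j}=h_j$, and let $k_1=(16n^2\tau)^{2^n}$. The hypothesis of Lemma \ref{lem-sparse} holds with $a=3(s_0+nk_1)$ for a set $\cG$ with $\Pr(\cG_0\setminus\cG)\leq\delta/8$.
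\end{lem}
\begin{pf}
Let $\epsilon=2^{-a}$. Remove $\theta$ from $\cG_0$ if some $\epsilon$-run of length $k_1$ has, within $[0,k_1)$, either
\begin{enumerate}
\item[(a)] contacts with $n+1$ distinct guards, or
\item[(b)] contacts with one guard $j$ at all times $t_F=t+\sum_{i\in F}p_i$, $F\subseteq\{1,\dots,n\}$, for some $t\geq0$ and positive integers $p_1,\dots,p_n$.
\end{enumerate}
In case (a), the $n+1$ vectors $\psi_{t,j}$ are linearly dependent. As in Lemma \ref{lem-general}, one threshold lies in an interval of length $2(n+1)\epsilon$ determined by the word, the contact pairs, and the other thresholds.

In case (b), let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$ and set
\[
\pi(z)=z^t\prod_{i=1}^n(z^{p_i}-\mu_i^{p_i})=\sum_F\alpha_Fz^{t_F}\:.
\]
Here $|\alpha_F|\leq1$ and $|\pi(1)|\geq(1-\lambda)^n\geq(2\tau)^{-n}$. The characteristic polynomial divides $\pi$, so $\pi(A)=0$. Since $\psi_{t_F,j}^T=h_j^TA^{t_F}$, the initial state cancels when the contact inequalities are combined, leaving
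\[
\Big|\sum_F\alpha_F\,y_{t_F,j}(w,0)-\pi(1)\theta_j\Big|\leq2^n\epsilon\:.
\]
In both cases, a threshold is thus confined to an interval of length at most $2(4\tau)^n\epsilon$. There are at most $2(mk_1)^{n+1}$ configurations per word. By \eqref{eqn-line0}, the probability removed is at most
\begin{align*}
&4m\phi\,2^{2s_0+nk_1}(mk_1)^{n+1}(4\tau)^n\epsilon\\
&\qquad\leq(\delta/8)\,2^{(n+2)\ell+2s_0+(2n+1)k_1}\epsilon\leq\delta/8\:.
\end{align*}

The remaining step is Szemer\'edi's cube argument \cite{Sz}. If a set $\cS$ of integers in $[0,k_1)$ has $\alpha k_1\geq2$ elements, then some difference $p\geq1$ satisfies $|\cS\cap(\cS-p)|\geq\alpha^2k_1/4$. If $\alpha\geq1/(4n^2\tau)$, then $i\leq n$ repetitions leave at least $4(\alpha/4)^{2^i}k_1\geq4$ elements, so $\cS$ contains a configuration as in (b). For $\theta\in\cG$, each segment of length $k_1$ therefore has contacts with at most $n$ guards, and at most $k_1/(4n^2\tau)$ contacts with each. Dividing a run into such segments and a remainder shorter than $k_1\leq a$ proves the claim.\hfill\qed
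\end{pf}

\begin{pf*}{Proof of Theorem \ref{thm-main}.}
By Lemma \ref{lem-general}, $\cG_0$ has rate $d\tau+1$ at scale $(d+1)^2\ell\geq24$. Applying Lemma \ref{lem-rate} exactly $4d\tau+2$ times gives rate $1/2$ and removes probability at most $16\delta2^{-24}\leq\delta/8$. Lemma \ref{lem-close} then gives \eqref{eqn-S1}.

Alternatively, Lemmas \ref{lem-sparse} and \ref{lem-close} give $S=256na$. With $a$ from Lemma \ref{lem-rank}, $S\leq6(4n+4)^{2n+5}\tau^{2n+1}\ell$, which implies \eqref{eqn-S2}. With $a$ from Lemma \ref{lem-common}, \eqref{eqn-S3} holds. Each choice fails with probability at most $3\delta/8$. Take the smallest applicable one.\hfill\qed
\end{pf*}

\section{Reachable sets and safety}\label{sec-reach}

In this section the bound on the tree is converted into a set representation and a decision procedure. To allow for rounding, the system is run with thresholds $\hat\theta$, where
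\begin{equation}\label{eqn-small}
\|\hat\theta-\theta\|_\infty\leq2^{-S-2}\:,\quad2\tau\omega\leq2^{-S-2}\:.
\end{equation}
By (F2) and (F3), every trajectory then gives a $\gamma$-run for $\theta$.

\subsection{A bounded number of binary factors}

\begin{thm}\label{thm-HZ}
Let Assumption \ref{ass-contract} and \eqref{eqn-small} hold with $\theta$ $S$-regular, and let $p=|\cT_K|$. Then $|\cT_k|=p\leq2^{S/2}$ for all $k\geq K$, and every $\cR_k$ is a hybrid zonotope with $\lceil\log p\rceil$ binary factors. If $\omega=0$, there are one hybrid zonotope $\mathcal{Z}$ and matrices $M_k$ such that
\begin{equation}\label{eqn-closedform}
\cR_k=M_k\mathcal{Z}\quad\forall\,k\geq0\:.
\end{equation}
This set has $\lceil\log p\rceil$ binary factors and $O(p(n+n_0+mK))$ continuous factors and constraints, where $n_0$ is the number of inequalities of $\cR_0$.
\end{thm}
\begin{pf}
Every trajectory can be continued under every input. By Lemma \ref{lem-frozen}, its first $K$ edges determine all later ones. This proves the statement about $|\cT_k|$.

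For each $w_i\in\cT_K$, let $\mathcal{C}_i=\{z\mid F_iz\leq f_i\}$ be the nonempty polytope of initial states and input sequences of length $\max\{k,K\}$ for which the edges of $w_i$ can be taken. On $\mathcal{C}_i$, the state at time $k$ is an affine function $P_{i,k}z+r_{i,k}$, and $\cR_k$ is the union of the $p$ images.

Apply the disjunctive formulation of \cite{Balas} with a logarithmic encoding \cite{VN}. Choose distinct codes $\xi_i\in\{-1,1\}^{\lceil\log p\rceil}$, and let $\mathcal{Z}$ be the set of $(\mu_i,z_i)_{i=1}^p$ satisfying
\[
\mu_i\geq0\:,\:\:\sum_i\mu_i=1\:,\:\:F_iz_i\leq\mu_if_i\:,\:\:\sum_i\mu_i\xi_i=\xi^b
\]
for some binary vector $\xi^b$. A vertex of the cube is not a convex combination of other vertices, so exactly one $\mu_i$ equals one. Then $z_i\in\mathcal{C}_i$, and all other $z_l$ vanish because $\mathcal{C}_l$ is bounded. Hence $\cR_k$ is the image of $\mathcal{Z}$ under the linear map $\sum_i(P_{i,k}z_i+r_{i,k}\mu_i)$. Imposing the displayed constraints on a bounding box represents $\mathcal{Z}$ as a hybrid zonotope. If $\omega=0$, the inputs can be omitted. Each $\mathcal{C}_i\subset\RN^n$ then has at most $n_0+mK$ inequalities and does not depend on $k$.\hfill\qed
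\end{pf}

With inputs, the number of continuous factors in this construction is linear in $k$, as it is when zonotopes are propagated through a linear system.

\subsection{Safety over an unbounded horizon}

The \emph{safety problem} asks whether every trajectory avoids a given set of unsafe locations. A polyhedral unsafe region can be expressed by additional guards, whose thresholds are then perturbed as well. The input consists of rational system data together with $\tau$ and $\omega$. The data of an edge may be given by a table or by a Boolean circuit. The norm in Assumption \ref{ass-contract} need not be known.

\medskip
\noindent\textbf{Algorithm 1.} Unbounded-horizon safety.
\begin{algorithmic}[1]
\For{$s=1,2,\dots$}
\State $k\gets\tau s$, $\cV\gets\cT_k$
\For{each $v\in\cV$, including words added below}
\State $\zeta_j\gets y_{k,j}(v,0)-\hat\theta_j$ for $j\in\cJ(q_k)$
\State If some $|\zeta_j|\leq2^{-s}+2\tau\omega$, go to the next $s$
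\State Append to a copy of $v$ the edge with the signs of $\zeta$, delete its first edge, and add the result to $\cV$
\EndFor
\State \Return ``unsafe'' if a word of $\cV$ visits an unsafe location, and ``safe'' otherwise
\EndFor
\end{algorithmic}

\begin{thm}\label{thm-safety}
Under Assumption \ref{ass-contract}, every answer of Algorithm 1 is correct. If $\theta$ is $S$-regular and \eqref{eqn-small} holds, the algorithm stops within time $2^{S/2}$ times a polynomial in $\tau S$ and the input length.
\end{thm}
\begin{pf}
Consider a trajectory whose last $k$ edges form $v$. By \eqref{eqn-decay} and (F3), its current value of guard $j$ differs from $y_{k,j}(v,0)$ by at most $2^{-s}+2\tau\omega$. If the test in line 5 is passed, its next edge must be the one appended in line 6. By induction, every word placed in $\cV$ is a segment of a trajectory. If the inner loop finishes, $\cV$ contains all such segments of length $k$. The answer is therefore correct.

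Under the further hypotheses, $\cV\subseteq\cL_k(\theta,\gamma)$, so $|\cV|\leq2^{S/2}$. For $s=S+2$, Lemma \ref{lem-frozen} gives
\[
|\zeta_j|>\gamma-2^{-s}-\gamma/4=\gamma/2\geq2^{-s}+2\tau\omega\:,
\]
so the algorithm stops by that iteration. The set $\cT_k$ is found by fixing one sign at a time and testing feasibility with a linear program in the initial state and the inputs. Every feasible partial choice extends to a word of $\cT_k$, so at most $2mk|\cT_k|$ programs are solved. These programs and the numbers $\zeta_j$ have bit length polynomial in $k$ and the input length.\hfill\qed
\end{pf}

\begin{cor}\label{cor-smoothed}
Fix $d$ and $\tau$. There is a constant $D$ such that the following holds under Assumptions \ref{ass-contract} and \ref{ass-random} whenever $\omega\leq N^{-D}$ and the thresholds are rounded to rationals with error at most $N^{-D}$. With probability at least $1-\delta$, every $\cT_k$ has at most $N^D$ elements, every $\cR_k$ is a hybrid zonotope with at most $D\log N$ binary factors, and Algorithm 1 decides safety in time polynomial in $N$ and the input length.
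\end{cor}
\begin{pf}
By \eqref{eqn-S1}, $S=O(\log N)$, so \eqref{eqn-small} holds for a suitable $D$. Apply Theorems \ref{thm-main}, \ref{thm-HZ}, and \ref{thm-safety}.\hfill\qed
\end{pf}

This tail bound is the form of smoothed polynomial complexity used in \cite{BV,BlM}. Note that $N$ counts locations, so a model with $n_l$ binary states may contribute a factor $2^{n_l}$.

\section{Examples and lower bounds}\label{sec-examples}

This section shows that the perturbation is necessary and that the degree must grow with $\tau$. The constructions use the maximum norm.

\subsection{Unperturbed thresholds}

The first example in the next proof uses the idea of \cite{KR} that a contraction can expand ratios of coordinates. The second is a rescaled form of a standard counter encoding.

\begin{prop}\label{prop-worst}
Among systems satisfying Assumption \ref{ass-contract} with $n=3$, $m=\tau=1$, $\omega=0$, and $\theta=0$, there is one for which every hybrid zonotope equal to $\cR_k$ has at least $k$ binary factors. Safety is undecidable for this class.
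\end{prop}
\begin{pf}
Take one location, $g(x)=x_1$, $\cR_0=[-1,1]\times\{1\}\times\{0\}$, and
\[
x_+=\left(\frac{2x_1-\sigma x_2}{6},\:\frac{x_2}{6},\:\frac{x_3+2\sigma}{3}\right).
\]
The ratio $r=x_1/x_2$ follows $r_+=2r-\sigma$, so every sign sequence occurs. The coordinate $x_3$ then takes exactly $2^k$ values on $\cR_k$, and it is constant on each convex subset.

For undecidability, encode counters $c_1,c_2$ at time $t$ by $x=4^{-t}(2^{-c_1},2^{-c_2},1)$. Multiplying $x_i$ by $1/8$, $1/2$, or $1/4$ increments, decrements, or preserves $c_i$. The guard function $x_i/2-3x_3/8$ is positive if $c_i=0$ and negative otherwise. Locations can thus execute any two-counter program, and halting of such programs is undecidable \cite{Minsky}.\hfill\qed
\end{pf}

\subsection{A system that measures its threshold}

A system can partly undo the perturbation by measuring $\theta$. The construction below keeps the leading digits in the location and further blocks of digits in continuous states. Each block is measured again before it has decayed too far to be used.

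\begin{thm}\label{thm-lower}
Let $n\geq2$ and $\rho=\lfloor\tau/(18(n-1))\rfloor\geq2$. There are systems satisfying Assumption \ref{ass-contract}, with $m=1$, $\omega=0$, and arbitrarily large $|\cQ|$, that have the following property. For every irrational $\theta\in(0,1)$ and all sufficiently large $k$, the set $\cR_k$ is not a union of fewer than
\[
|\cQ|^{\rho^{n-1}/4}
\]
convex sets. In particular, $|\cT_k|$ is at least this number, and every hybrid zonotope equal to $\cR_k$ has at least $\frac14\rho^{n-1}\log|\cQ|$ binary factors.
\end{thm}
\begin{pf}
Let $p=n-1$, let $\beta$ be a large integer, and set $\beta_i=\rho^i\beta$ and $\Delta_i=\beta_i-\beta_{i-1}$. Take $\cR_0=\{0\}^p\times[-1,1]$. The location stores the time. Unless stated otherwise, $x_+=\lambda x$.

The binary digit of $\theta$ in position $c$ is found by comparing $\theta$ with the value of the preceding digits plus $2^{-c}$. The first $\beta$ steps do this with constant guard functions, and the value $P$ of these $\beta$ digits is stored in the location.

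\emph{Schedule.} Let $\cS_0=\{\beta,\beta+1,\dots\}$. For $i=1,\dots,p$, divide $\cS_{i-1}$ into consecutive blocks of $\Delta_i$ elements. The first block, and every $(p+1)^{th}$ block after it, is a \emph{work block} of level $i$. The other elements form $\cS_i$. Let $T$ be the time just after the first work block of level $p$. Each time in $[\beta,T)$ lies in a work block of exactly one level. From time $T$ on, the location is constant and tests no guard.

Any $M$ consecutive elements of $\cS_l$ lie among at most $(1+1/p)M+\Delta_l$ consecutive elements of $\cS_{l-1}$. The same holds for initial segments. Since $\sum_{l<i}\Delta_l\leq\Delta_i$ and $(1+1/p)^p<3$, any $(p+1)\Delta_i$ consecutive elements of $\cS_{i-1}$ span at most
\begin{equation}\label{eqn-age}
3(p+2)\Delta_i\leq9p\rho\beta_{i-1}\leq\tau\beta_{i-1}/2
\end{equation}
time steps. Likewise, $T\leq\beta+\tau\beta_{p-1}/2$.

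\emph{Dynamics.} Let $t_i$ be the start of the latest work block of level $i$. The value held by coordinate $i$ at time $t>t_i$ is defined as
\[
z_i=\tau\,2^{-\beta_{i-1}}\lambda^{-(t-t_i)}x_i\:.
\]
It is unchanged by $x_+=\lambda x$. At the $c^{th}$ time of a work block of level $i$, the guard function is
\[
P+z_1+\dots+z_i+2^{-\beta_{i-1}-c}\:.
\]
If $c=1$, the term $z_i$ is omitted and $x_i$ is multiplied by zero instead of $\lambda$. If $i=p$, the term $2^{-\beta_{p-1}}\lambda^{-t}x_n$ is subtracted from the guard function. When $\sigma=-1$, the offset $2^{-c}\lambda^{t+1-t_i}/\tau$ is added to $x_i$, which adds $2^{-\beta_{i-1}-c}$ to $z_i$.

Each offset is at most $1/(2\tau)\leq1-\lambda$, so the unit cube is invariant. Coordinate $i\leq p$ is read only within $(p+1)\Delta_i$ consecutive elements of $\cS_{i-1}$ beginning at $t_i$. By \eqref{eqn-age}, its guard coefficient is at most $\tau2^{-\beta/2}$. The bound on $T$ and $\tau\geq36$ show that the coefficient of $x_n$ has modulus at most $2^{-\beta/4}$. For large $\beta$ these moduli sum to at most one, so Assumption \ref{ass-contract} holds. Also, $2^\beta\leq|\cQ|\leq(T+1)2^\beta\leq4^\beta$.

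\emph{Reachable set.} For $i<p$ and at every time in $\cS_i$ before $T$, the value $z_i$ is the contribution of digits $\beta_{i-1}+1,\dots,\beta_i$ to $\theta$. This follows by induction on $i$: work blocks of level $i$ lie in $\cS_{i-1}$, where all lower levels hold their correct values, so each block performs the digit comparisons described above.

Write $\theta=P+z_1+\dots+z_{p-1}+2^{-\beta_{p-1}}\vartheta$ with $\vartheta\in(0,1)$. Level $p$ computes the first $\Delta_p$ digits of $\vartheta+x_n(0)$ whenever this number is an irrational point of $(0,1)$. As $x_n(0)$ ranges over $[-1,1]$, all $2^{\Delta_p}$ digit strings occur. Thus $x_p$ takes exactly $2^{\Delta_p}$ values on $\cR_k$ for $k\geq T$, and it is constant on each convex subset. Finally, $\Delta_p\geq\rho^p\beta/2\geq\frac14\rho^p\log|\cQ|$.\hfill\qed
\end{pf}

Let $\theta$ be uniform on $(0,1)$ and fix $\tau$ and $\delta$, so that $N$ is proportional to $|\cQ|$. In fixed dimension, Theorem \ref{thm-lower} forces degree $\Omega(\tau^{n-1})$, while \eqref{eqn-S2} gives $O(\tau^{2n+1})$. For $\tau\geq36$, the choice $n=1+\lfloor\tau/36\rfloor$ forces degree $2^{\lfloor\tau/36\rfloor-2}$ with $d=1$, while \eqref{eqn-S1} gives $2^{O(\tau)}$ for fixed $d$.

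\begin{rem}
The tail bound cannot be replaced by a polynomial bound on the expectation. Take $n=2$ and $\rho\geq3$, omit the first $\beta$ steps, and set $P=0$. Then $|\cQ|=(\rho-1)\beta+1$. With probability $2^{-\beta}$ one has $\theta<2^{-\beta}$, and the tree has $2^{(\rho-1)\beta}$ leaves. The expected number of leaves is therefore at least $2^{(|\cQ|-1)/2}$.

The restrictions on $d$ and on the inputs are also needed. Testing all $n$ coordinates of the unit cube gives $2^n$ leaves in one step. The scalar system $x_+=u$ with $g(x)=x$ and $\mathcal{U}=\cR_0=[-1,1]$ has $2^k$ leaves for every $\theta\in(-1,1)$.
\end{rem}

\subsection{Two benchmark systems}

The two-equilibrium system of \cite{Bird} has one guard and no input. Both of its state matrices have Euclidean norm $\sqrt{5/8}<2^{-1/3}$. After rescaling and perturbing the guard, Corollary \ref{cor-smoothed} and \eqref{eqn-closedform} apply with $d=1$ and $\tau=3$.

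In the heated-room model of \cite{Bird}, the continuous-time state matrix is symmetric and negative definite, so its discretization contracts the Euclidean norm. The heaters change only the affine term, and each guard reads a fixed room temperature. With independently perturbed switching temperatures, \eqref{eqn-S3} applies. The tree is bounded when the outside temperature is constant or varies within the range allowed by \eqref{eqn-small}. The range simulated in \cite{Bird} is not claimed to satisfy this condition.

\section{Conclusions}\label{sec-conclusions}

For hybrid systems with a fixed contraction rate, small inputs, and either fixed dimension or a fixed number of guards per step, one random perturbation of the thresholds bounds the tree of mode sequences by a polynomial with high probability. Exact reachable sets then need only logarithmically many binary factors at every horizon, and unbounded-horizon safety is decided in polynomial time. The degree must grow with the half-life of the contraction, because a system can measure and store its own thresholds. It remains open whether perturbing all coefficients, rather than the thresholds alone, gives a bound that is also polynomial in the half-life.

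\end{document}
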